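\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\PP}{\mathscr P}
\newcommand{\bb}{\mathfrak b}
\newcommand{\ff}{\mathfrak f}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Dynamic programming without uniqueness]{On the dynamic programming principle for exit time problems without uniqueness for the state equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the value of an exit time control problem is lower semicontinuous and satisfies the dynamic programming principle at stopping times, with no uniqueness assumption on the state equation. The controller uses step feedback strategies and receives the worst outcome over weak solutions and admissible exit times. The region is any open subset of space-time, the rewards are nonnegative, and the terminal reward is lower semicontinuous. The coefficients are Borel and of linear growth. Their continuity in the state, and the lower semicontinuity of the running reward, are required only outside an open set where the diffusion is locally uniformly elliptic. Time-homogeneous uniformly elliptic equations with drift in $L_d$ are also allowed. The Lipschitz case gives a theorem of Rokhlin. For uniformly elliptic Bellman equations with measurable coefficients and $L_d$-dominated drift, in a bounded domain with the uniform exterior ball condition, we deduce that this value is the least $L_p$-viscosity solution ($p<d$ close to $d$). This answers a question of Criens, Park and Park.
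\end{abstract}

\maketitle

\section{Main results}
The dynamic programming principle is the usual passage from a control problem to its Bellman equation. For a diffusion controlled until it leaves a cylinder $[0,T)\times G$, Rokhlin \cite{Rok12} proved this principle at stopping times, together with the lower semicontinuity of the value. He assumed that the coefficients are Lipschitz in the state, that the running reward is nonnegative and lower semicontinuous in the state, and that there is no terminal reward. His proof depends on the continuity of the unique strong solution in its initial data.

We prove both conclusions for equations that may have many weak solutions and no strong one. A strategy is evaluated by the reward that it guarantees, whichever solution occurs. Under the assumptions of \cite{Rok12} this gives the usual value. We also allow an arbitrary open region, an infinite horizon and a terminal reward.

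Let $E=[0,\infty)\times\R^d$, let $Q\subset E$ be relatively open, and let $g:E\setminus Q\to[0,\infty)$ be lower semicontinuous. Let $U$ be any nonempty set of \emph{actions}. To each $u\in U$ correspond Borel functions $b^u$, $\sigma^u$, $f^u$ on $E$ with values in $\R^d$, $\R^{d\times m}$ and $[0,\infty)$. Put
$$a^u=\sigma^u(\sigma^u)^{\top},\qquad L^u\varphi=b^u\cdot D\varphi+\tfrac12\tr(a^uD^2\varphi).$$
We assume that each action satisfies one of the following two conditions. No uniformity in $u$ is required.
\begin{itemize}
\item[(A)] $|b^u(t,x)|+|\sigma^u(t,x)|\le K_u(1+|x|)$. There is a relatively open, possibly empty, set $N_u\subset E$ on whose compact subsets $a^u$ is uniformly positive definite. For $(t,x)\notin N_u$, the functions $b^u(t,\cdot)$, $\sigma^u(t,\cdot)$ are continuous at $x$, and $f^u(t,\cdot)$ is lower semicontinuous at $x$.
\item[(B)] $d\ge2$, the functions $b^u,\sigma^u,f^u$ do not depend on $t$, $b^u\in L_d(\R^d)$, and $\delta_u\mathrm{Id}\le a^u\le\delta_u^{-1}\mathrm{Id}$ for some $\delta_u>0$.
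\end{itemize}

We work on $\Omega=C([0,\infty);\R^d)\times[0,\infty]$, with coordinates $(X,\rho)$ and filtration $\mathscr F_s=\sigma(X_{\cdot\wedge s},\rho\wedge s)$. A \emph{step strategy} $\alpha$ consists of a grid $0=t_0<\dots<t_N<t_{N+1}=\infty$, a finite set $F\subset U$ and Borel $F$-valued functions $A_k$ of the path. It prescribes the action
$$\alpha_s=A_k(X_{\cdot\wedge t_k}),\qquad t_k\le s<t_{k+1}.$$
Let $\mathscr S$ be the set of step strategies. The state equation is
$$dX_s=b^{\alpha_s}(s,X_s)\,ds+\sigma^{\alpha_s}(s,X_s)\,dW_s,\qquad X_t=x,$$
understood in the weak sense. For $z=(t,x)\in E$, let $\PP(z,\alpha)$ be the set of laws $\Pb$ on $\Omega$ under which
\begin{itemize}
\item[(P1)] $X_s=x$ for $s\le t$, the drift is locally integrable in time, and
$$M^\varphi_s=\varphi(X_s)-\int_t^sL^{\alpha_r}\varphi(r,X_r)\,dr,\qquad s\ge t,$$
is an $(\mathscr F_s)$-martingale for every $\varphi\in C_c^\infty(\R^d)$;
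\item[(P2)] $\rho\ge t$, $(s,X_s)\in\overline Q$ for $t\le s<\rho$, and $(\rho,X_\rho)\notin Q$ if $\rho<\infty$.
\end{itemize}
We write $\PP^u(z)$ when $\alpha\equiv u$. Condition (P2) allows the process to be terminated at any visit to the boundary, until it leaves $\overline Q$. The first exit time $\tau$ from $Q$ is always admissible, and $\rho\ge\tau$. Every function evaluated at $(\infty,X_\infty)$ is taken to be zero. Define
\begin{align*}
J(z,\alpha)&=\inf_{\Pb\in\PP(z,\alpha)}\Ex^{\Pb}\left[\int_t^\rho f^{\alpha_s}(s,X_s)\,ds+g(\rho,X_\rho)\right],\\
v(z)&=\sup_{\alpha\in\mathscr S}J(z,\alpha).
\end{align*}
If $g=0$, then $\rho=\tau$ is the worst choice of $\rho$.

\begin{theorem}\label{th:1}
Suppose that each action satisfies {\rm(A)} or {\rm(B)}. Let $\mathcal T(\Pb)$ be the set of stopping times $\theta$ of the usual $\Pb$-augmentation of $(\mathscr F_s)$ with $t\le\theta\le\rho$. Then the sets $\PP(z,\alpha)$ are nonempty, $v:E\to[0,\infty]$ is lower semicontinuous, and
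\begin{align*}
v(z)&=\sup_{\alpha\in\mathscr S}\ \inf_{\Pb\in\PP(z,\alpha)}\ \inf_{\theta\in\mathcal T(\Pb)}
\Ex^{\Pb}\left[\int_t^\theta f^{\alpha_s}(s,X_s)\,ds+v(\theta,X_\theta)\right]\\
&=\sup_{\alpha\in\mathscr S}\ \inf_{\Pb\in\PP(z,\alpha)}\ \sup_{\theta\in\mathcal T(\Pb)}
\Ex^{\Pb}\left[\int_t^\theta f^{\alpha_s}(s,X_s)\,ds+v(\theta,X_\theta)\right].
\end{align*}
\end{theorem}

\begin{remark}\label{rem:1}
If $Q\subset[0,T)\times\R^d$, it suffices that all $f^u$ and $g$ be bounded below by a constant $-K$. Indeed, adding $K$ to $f^u$ and $K+K(T-t)^+$ to $g(t,x)$ adds $K+K(T-t)^+$ to all three expressions above.
\end{remark}

Theorem \ref{th:1} contains the result of \cite{Rok12}. There the control space is a separable metric space $\Lambda$, the union of increasing subsets $\Lambda(n)$. The functions $b,\sigma,f$ on $[0,T]\times\R^d\times\Lambda$ are Borel; $b,\sigma$ are Lipschitz and of linear growth in $x$, uniformly on each $[0,T]\times\Lambda(n)$; and $f\ge0$ is lower semicontinuous in $x$. Let $\mathbb F^t$ be the augmented filtration of the Brownian increments after $t$. Let $\mathscr A^t$ be the set of $\mathbb F^t$-progressive controls with values in some $\Lambda(n)$.

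\begin{corollary}\label{cor:1}
In this setting take $Q=[0,T)\times G$ with $G$ open, and $g=0$. Take as actions the Borel functions of time with values in some $\Lambda(n)$. Then, for $t\le T$,
$$v(t,x)=\sup_{\alpha\in\mathscr A^t}\Ex\int_t^\tau f(s,X_s,\alpha_s)\,ds,$$
where $X$ is the strong solution. The identities of Theorem \ref{th:1} hold with $\alpha\in\mathscr A^t$, with $\mathbb F^t$-stopping times $t\le\theta\le\tau$, and without the infimum over $\Pb$.
\end{corollary}

Our second theorem applies Theorem \ref{th:1} to a case in which uniqueness is known to fail \cite{Nad97}. Let $d\ge2$, let $G\subset\R^d$ be a bounded domain with the uniform exterior ball condition, and let $g\in C(\partial G)$. Let $U$ be a separable metric space. Suppose that $a^u(x),b^u(x),f^u(x)$ are Borel, are continuous in $u$ for almost every $x$, and satisfy
\begin{equation}\label{eq:ell}
\delta\,\mathrm{Id}\le a^u\le\delta^{-1}\mathrm{Id},\qquad |b^u|\le\bb\in L_d(\R^d),\qquad |f^u|\le\ff\in L_p(G).
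\end{equation}
Here $f$ and $g$ may change sign, and $d_0<p<d$, where $d_0=d_0(d,\delta,\|\bb\|_{L_d})\in(d/2,d)$ is the exponent of \cite{CPP26}; see (K3) and (K4) in Section 2. Consider the problem
\begin{equation}\label{eq:HJB}
-H[w]=0\ \text{ in }G,\qquad w=g\ \text{ on }\partial G,\qquad H[w]:=\sup_{u\in U}(L^uw+f^u).
\end{equation}
A function $w\in C(\overline G)$ is an \emph{$L_p$-viscosity supersolution} if $w\ge g$ on $\partial G$ and $\operatorname*{ess\,lim\,inf}_{x\to x_0}H[\varphi](x)\le0$ whenever $\varphi\in W^2_{p,\mathrm{loc}}(G)$ and $w-\varphi$ has a local minimum at $x_0\in G$. For a \emph{subsolution} one requires $w\le g$ on $\partial G$ and $\operatorname*{ess\,lim\,sup}H[\varphi]\ge0$ at local maxima. A \emph{solution} has both properties.

\begin{theorem}\label{th:2}
Under these assumptions, with $Q=[0,\infty)\times G$, the function
$$V(x)=\sup_{\alpha\in\mathscr S}\ \inf_{\Pb\in\PP((0,x),\alpha)}\Ex^{\Pb}\left[\int_0^\tau f^{\alpha_s}(X_s)\,ds+g(X_\tau)\right],\qquad x\in\overline G,$$
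is continuous and is an $L_p$-viscosity solution of \eqref{eq:HJB}. Moreover, $V\le w$ for every $L_p$-viscosity supersolution $w$.
\end{theorem}

Criens, Park and Park \cite{CPP26} showed that the value of the corresponding minimization problem is the minimal solution of its Bellman equation. They asked whether a maximal solution exists and whether it has an intrinsic stochastic representation (\cite{CPP26}, Remark 3.6(a)). Existence was known for bounded coefficients \cite{JenSwi05}. Theorem \ref{th:2}, applied to $-f$ and $-g$, answers both questions: the maximal solution is the expected cost evaluated by $\inf_\alpha\sup_{\Pb}$. Our proof uses the linear case of their theorem.

We now compare Theorem \ref{th:1} with earlier work. The result of \cite{Rok12} is close to that of \cite{DonKry07} and uses the method of \cite{BouTou11}. Measurable selection gives the dynamic programming principle for very general data when the controller \emph{also chooses the solution} \cite{ElKNguJea87}, \cite{ElKTan13}, \cite{FayZit18}. That value is associated with the greatest subsolution \cite{CPP26}, \cite{PCP26}, and it need not be lower semicontinuous. The worst case over weak solutions is used for games in \cite{PosTouZha20}, where dynamic programming is proved under assumptions that make the value uniformly continuous in the state. The principles for games in \cite{Kry14}, \cite{Sir14} concern well-posed equations. We know of no earlier result giving both conclusions of Theorem \ref{th:1} without uniqueness, even for continuous coefficients.

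Three examples with $d=1$ and $\sigma=0$ explain the formulation.
\begin{itemize}
\item[(a)] \emph{The best solution cannot replace the worst.} Let $b(x)=2\operatorname{sgn}(x)\sqrt{|x|}$, $Q=[0,1)\times\R$, $g=0$ and $f=x^+$. The largest reward from $(0,x)$ is $0$ for $x<0$ and $1/3$ for $x=0$.
\item[(b)] \emph{The controller must observe the state.} Keep $b,Q,g$ and put $f^u(x)=(1-(ux)^-)^+$, $u=\pm1$. Against an equal mixture of the solutions $\pm s^2$, a control that does not observe $X$ earns $5/6$. On the other hand, a suitable constant action guarantees $11/24$ over an interval of length $1/2$ from any initial point. So the principle fails for such controls at $\theta=1/2$.
\item[(c)] \emph{For $g\ne0$ one cannot insist on $\rho=\tau$.} Let $b(t)=2(1-t)$ for $t\le2$, $Q=[0,2)\times(-\infty,1)$, $f=0$ and $g=(2-t)^+$. The reward at the first exit from $(0,x)$ is $0$ for $x<0$ and $1$ for $x=0$.
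\end{itemize}

Several ingredients are borrowed. Step strategies and guaranteed results go back to Krasovskii and Subbotin \cite{KraSub88}, the supremum over grids to Nisio \cite{Nis76}, the choice of the exit time in (P2) to Barles and Perthame \cite{BarPer88}, and the use of randomized stopping times in compactness arguments to \cite{BaxCha77}. The main point is Step 2 of Section 3. It produces a single solution along which no stopping time yields more than $v$.

Section 2 contains auxiliary results. Theorem \ref{th:1}, Corollary \ref{cor:1} and Theorem \ref{th:2} are proved in Sections 3, 4 and 5.

\section{Auxiliary results}
A solution of a martingale problem is an It\^o process on an extension of the probability space, and regular conditional distributions preserve the martingale property (\cite{StrVar79}, Sections 1.2, 4.5 and 6.1). We use these facts freely, together with the following results.
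\begin{itemize}
\item[(K1)] (\cite{Kry86}.) If $X$ is an It\^o process on $[t,T]$ with drift $\beta_s$ and diffusion matrix $a_s$, then for Borel $h\ge0$
$$\Ex\int_t^T(\det a_s)^{1/(d+1)}h(s,X_s)\,ds\le C\|h\|_{L_{d+1}}.$$
Here $C$ depends only on $d$, $T$ and a bound for $\Ex\int_t^T(|\beta_s|+\tr a_s)\,ds$.
\item[(K2)] (\cite{Kry80}, Theorem 2.6.1.) An equation with bounded Borel coefficients and a uniformly positive definite diffusion matrix has a weak solution.
\item[(K3)] (\cite{Kry21a}, \cite{Kry21b}.) Let $d\ge2$ and $\bb\in L_d(\R^d)$. Let $\mathscr I(\delta,\bb)$ be the class of It\^o processes, started at any point $(t,x)$, with $\delta\,\mathrm{Id}\le a_s\le\delta^{-1}\mathrm{Id}$ and $|\beta_s|\le\bb(X_s)$. Let $\tau_R$ be the exit time from the ball $B(x,R)$. There are $d_0\in(d/2,d)$ and $C,c>0$, depending only on $d,\delta,\|\bb\|_{L_d}$, such that
\begin{equation}\label{eq:Ld}
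\Ex\int_t^{\tau_R}|h(X_s)|\,ds\le CR^{2-d/p}\|h\|_{L_p},\qquad d_0<p\le d.
\end{equation}
Furthermore, if $x\in B(y,R/2)$ and a compact set $\Gamma\subset B(y,R)$ has measure at least $|B(y,R)|/3$, then $X$ hits $\Gamma$ before leaving $B(y,R)$ with probability at least $c$.
\item[(K4)] (\cite{CPP26}, Theorem 3.3, for a single action.) The exponent $d_0$ can be chosen so that the following also holds. Let $u$ satisfy \eqref{eq:ell} with $d_0<p<d$. Let $G'\subset G$ be a domain with the uniform exterior ball condition, and let $\zeta$ be the exit time from $G'$. If $w\in C(\overline{G'})$ is an $L_p$-viscosity supersolution of $-L^uw-f^u=0$ in $G'$, then
$$\inf_{\Pb\in\PP^u(0,y)}\Ex^{\Pb}\left[\int_0^\zeta f^u(X_s)\,ds+w(X_\zeta)\right]\le w(y),\qquad y\in G'.$$
\end{itemize}
Estimate \eqref{eq:Ld} also holds conditionally after a stopping time. Result (K4) is used only in the last step of Section 5.

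\begin{lemma}\label{lem:1}
Put $\bb_M=\bb I_{\{\bb>M\}}$. For each $T$, $\int_t^T\bb_M(X_s)\,ds\to0$ in probability as $M\to\infty$, uniformly over $\mathscr I(\delta,\bb)$. The laws of the processes of this class with $(t,x)$ in a bounded set are tight.
\end{lemma}
\begin{proof}
By \eqref{eq:Ld}, $\Ex\int_t^{\tau_R}\bb_M(X_s)\,ds\le CR\|\bb_M\|_{L_d}$. Hence
$$R\,\Pb(\tau_R\le T)\le\Ex|X_{T\wedge\tau_R}-x|\le C\sqrt T+MT+CR\|\bb_M\|_{L_d}.$$
Choosing first $M$ and then $R$, we see that $\Pb(\tau_R\le T)\to0$ uniformly as $R\to\infty$. The first assertion follows. Thus $X-x$ is the sum of a martingale with bounded diffusion matrix, an $M$-Lipschitz process and a remainder that is uniformly small on $[t,T]$ in probability. This gives tightness.
\end{proof}

The next lemma is a version of Krylov's stability argument; compare \cite{Kry80} (Section 2.6) and \cite{RozSlo91}.

\begin{lemma}\label{lem:2}
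The sets $\PP^u(z)$ are nonempty. Let $z_n=(t_n,x_n)\to z$ and $\Pb_n\in\PP^u(z_n)$. Then a subsequence converges weakly to some $\Pb\in\PP^u(z)$ and can be realized on one probability space so that $(X^n,\rho_n)\to(X,\rho)$ a.s. and
\begin{equation}\label{eq:f}
\liminf_nf^u(s,X^n_s)\ge f^u(s,X_s)\quad\text{for almost all $(s,\omega)$ with }s>t.
\end{equation}
\end{lemma}
\begin{proof}
We omit $u$. The laws are tight, by the usual moment bounds in case (A) and by Lemma \ref{lem:1} with $\bb=|b|$ in case (B). Take a Skorokhod representation of a convergent subsequence. The initial condition and (P2) pass to the limit, because $\overline Q$ and $E\setminus Q$ are closed.

Assume (A). For compact $K\subset N_u$ and Borel $\Gamma\subset K$, (K1) gives
$$\Ex\int_{t_n}^\infty I_\Gamma(s,X^n_s)\,ds\le C_K|\Gamma|^{1/(d+1)}.$$
A bound of the same form holds for $X$: use Fatou's lemma for open $\Gamma$, and then outer regularity. Let $h$ be a real Borel function and let $K'\subset N_u$ be a compact neighborhood of $K$. By Lusin's theorem, $h$ agrees on $K'$ with a continuous function outside a set of arbitrarily small measure. The two bounds therefore imply that $h(s,X^n_s)\to h(s,X_s)$ in measure on $\{s>t,\ (s,X_s)\in K\}$.

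Apply this to $f$ and to the entries of $b$ and $a$, and exhaust $N_u$ by compact sets. A diagonal subsequence converges almost everywhere on $\{s>t,\ (s,X_s)\in N_u\}$. Where $(s,X_s)\notin N_u$ we use the continuity assumptions in (A). This gives \eqref{eq:f} and
\begin{equation}\label{eq:ba}
(b,a)(s,X^n_s)\to(b,a)(s,X_s)\quad\text{for almost all $(s,\omega)$ with }s>t.
\end{equation}

Under (B), for Borel $\Gamma\subset\R^d$ we have
$$\Ex\int_{t_n}^TI_\Gamma(X^n_s)\,ds\le T\,\Pb_n(\tau_R\le T)+CR|\Gamma|^{1/d}.$$
The left side is thus uniformly small when $|\Gamma|$ is small. The same argument gives \eqref{eq:f} and \eqref{eq:ba}. By Lemma \ref{lem:1} and Fatou's lemma, $b(X)$ is locally integrable and $\int_s^r|b(X^n_q)-b(X_q)|\,dq\to0$ in probability for $t<s<r$.

In both cases the increments $M^\varphi_r-M^\varphi_s$, $t<s<r$, converge in probability. They are bounded in $L_2$, since their quadratic variations are bounded. Testing them against bounded continuous functions of $(X_{\cdot\wedge s},\rho\wedge s)$, and then letting $s\downarrow t$, we obtain (P1).

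For existence, apply (K2) to the coefficients $(bI_{\{|x|\le n\}},\,aI_{\{|x|\le n\}}+\mathrm{Id}/n)$ in case (A), and to $(bI_{\{|b|\le n\}},\,a)$ in case (B). The estimates above hold uniformly for large $n$. So any limit of these solutions solves the martingale problem for $(b,a)$. It remains to put $\rho=\tau$.
\end{proof}

For a nonnegative function $\psi$ and $t\le s\le\infty$ put
$$Z^\psi_{t,s}=\int_t^{s\wedge\rho}f^{\alpha_r}(r,X_r)\,dr+g(\rho,X_\rho)I_{\{\rho<s\}}+\psi(s,X_s)I_{\{\rho\ge s\}}.$$
The strategy $\alpha$ is the one to which the law under consideration belongs. Thus $Z^\psi_{t,t}=\psi(z)$, and $Z^\psi_{t,\infty}$ is the total reward.

\begin{lemma}\label{lem:3}
Let $\mathscr G^u=\{(z,\Pb):\Pb\in\PP^u(z)\}$ and $r\in(0,\infty]$.
\begin{itemize}
\item[(i)] Let $\psi(r,\cdot)\ge0$ be lower semicontinuous, with $\psi(r,x)\le g(r,x)$ for $(r,x)\notin Q$. Let $q\ge0$ be bounded and continuous on $\Omega$. Then $(z,\Pb)\mapsto\Ex^{\Pb}[qZ^\psi_{t,r}]$ is lower semicontinuous on $\mathscr G^u\cap\{t\le r\}$.
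\item[(ii)] If $\Phi\ge0$ is lower semicontinuous on $\mathscr G^u\cap\{t\le r\}$, then $\min_{\Pb\in\PP^u(z)}\Phi(z,\Pb)$ is lower semicontinuous in $z$ and is attained at a law that is a Borel function of $z$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Use the representation in Lemma \ref{lem:2}. By Fatou's lemma it suffices to check lower semicontinuity of $Z^\psi_{t,r}$ along almost every sample sequence. For the integral this follows from \eqref{eq:f}. For the sum of the other two terms it is clear unless $\rho=r<\infty$. In that case $(r,X_r)\notin Q$, and the lower limit is at least $\min\{g(r,X_r),\psi(r,X_r)\}=\psi(r,X_r)$.

(ii) By Lemma \ref{lem:2}, the part of $\mathscr G^u$ lying over a compact set of points $z$ is compact. Apply \cite{BerShr78} (Proposition 7.33) to an exhausting sequence of such parts.
\end{proof}

A \emph{rule} consists of finite times $t<s_1<\dots<s_l$ and continuous functions $q_j:\Omega\to[0,1]$ such that $q_j$ is $\mathscr F_{s_j}$-measurable and $\sum_jq_j=1$.

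\begin{lemma}\label{lem:4}
Let $\psi\ge0$ be lower semicontinuous on $E$, with $\psi\le g$ outside $Q$. Let $\Pb\in\PP(z,\alpha)$ and let $S$ be dense in $(t,\infty)$. The following numbers are equal:
\begin{itemize}
\item[(i)] the supremum of $\Ex Z^\psi_{t,\theta}$ over all stopping times $\theta\in[t,\infty]$ of the augmented filtration;
\item[(ii)] the same supremum over $(\mathscr F_s)$-stopping times with finitely many values in $S$;
\item[(iii)] the supremum of $\Ex\sum_jq_jZ^\psi_{t,s_j}$ over rules with times in $S$.
\end{itemize}
\end{lemma}
\begin{proof}
A rule is the average over $y\in(0,1)$ of the stopping times $\min\{s_j:q_1+\dots+q_j>y\}$. Hence (iii)${}\le{}$(ii)${}\le{}$(i).

Given $\theta$, take increasing finite sets $S_n\subset S$ with dense union. Let $\theta_n$ be the first point of $S_n$ strictly greater than $\theta$, or $\max S_n$ if there is none. Then $\theta_n\to\theta$, eventually from the right if $\theta<\infty$. The assumptions on $\psi$ give $\liminf_nZ^\psi_{t,\theta_n}\ge Z^\psi_{t,\theta}$. By Fatou's lemma it suffices to bound $\Ex Z^\psi_{t,\theta_n}$ by (iii).

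Write $S_n=\{s_1<\dots<s_l\}$. The event $\{\theta_n=s_j\}$ belongs to $\mathscr F_{s_j}$ up to a null set. Its indicator is therefore an a.s. limit of continuous functions $e^k_j\in[0,1]$ of $(X_{\cdot\wedge s_j},\rho\wedge s_j)$. Replace $e^k_l$ by $1$ and put $q^k_j=e^k_j\prod_{i<j}(1-e^k_i)$. These are rules, and $q^k_j\to I_{\{\theta_n=s_j\}}$ a.s. Another application of Fatou's lemma finishes the proof.
\end{proof}

Finally, we describe how solutions are \emph{restarted}. This is the concatenation of \cite{StrVar79} (Section 6.1), adapted to the coordinate $\rho$. Fix $z$ and $\alpha$. Let $\Pb$ satisfy (P2), and let it satisfy (P1) up to a stopping time $\theta_0\ge t$ of its augmented filtration. Draw $\omega^0$ from $\Pb$. Given $\omega^0,\dots,\omega^i$ and $\theta_i<\infty$, proceed as follows.
\begin{itemize}
\item Let $u_i$ be the action that $\alpha$ assigns to the current path at time $\theta_i$. Draw $\omega^{i+1}$ from a law in $\PP^{u_i}(\theta_i,X_{\theta_i})$ that is a universally measurable function of the earlier draws.
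\item Replace the current path after $\theta_i$ by the path of $\omega^{i+1}$. If the current value of $\rho$ is at least $\theta_i$, replace it by $\rho(\omega^{i+1})$.
\item Choose a measurable $\theta_{i+1}\ge\theta_i$, no later than the first grid point strictly after $\theta_i$, which is a stopping time in $\omega^{i+1}$ when the earlier draws are fixed.
\end{itemize}
Here $\infty$ counts as a grid point, and we require that $\theta_l=\infty$ for some nonrandom $l$. Unless stated otherwise, $\theta_{i+1}$ is the next grid point. If $\theta_0=t$, the initial law $\Pb$ plays no role.

\begin{lemma}\label{lem:5}
The law of the resulting pair $(X,\rho)$ belongs to $\PP(z,\alpha)$. For $\theta_i<\infty$ and $\theta_i\le s\le\theta_{i+1}$,
\begin{equation}\label{eq:Z}
Z^\psi_{t,s}=
\begin{cases}
\int_t^{\theta_i}f^{\alpha_r}(r,X_r)\,dr+Z^\psi_{\theta_i,s}(\omega^{i+1}),&\rho\ge\theta_i,\\
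Z^\psi_{t,\theta_i},&\rho<\theta_i.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
A restart at $\theta_i$ preserves (P2) and does not change $(X_{\cdot\wedge\theta_i},\rho\wedge\theta_i)$. This gives \eqref{eq:Z}.

Let $t\le s<r$ and let $\xi$ be a bounded $\mathscr F_s$-measurable function of the resulting pair. Split $M^\varphi_r-M^\varphi_s$ at the times $\theta_i$. The contribution of $[\theta_i,\theta_{i+1}]$ vanishes unless $s<\theta_{i+1}$. With $\omega^0,\dots,\omega^i$ fixed, $\xi I_{\{s<\theta_{i+1}\}}$ is determined by $\omega^{i+1}$ up to time $s\vee\theta_i$. So this contribution is orthogonal to $\xi$ by optional stopping. The same argument with $\omega^0$ treats $[t,\theta_0]$. This proves (P1).
\end{proof}

Lemma \ref{lem:3}(ii) with $\Phi=0$ supplies Borel laws for the restarts. In particular, every $\PP(z,\alpha)$ is nonempty.

\section{Proof of Theorem \ref{th:1}}
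\emph{Step 1. Fixed grids and lower semicontinuity.} For a grid $\pi=(t_k)$ and a nonempty finite set $F\subset U$, define $\psi=v^{\pi,F}$ by backward induction:
\begin{equation}\label{eq:rec}
\psi(z)=\max_{u\in F}\ \min_{\Pb\in\PP^u(z)}\Ex^{\Pb}Z^\psi_{t,t_{k+1}},\qquad t_k\le t<t_{k+1}.
\end{equation}
The right side involves $\psi$ only at time $t_{k+1}$. For $z\notin Q$ the choice $\rho=t$ shows that $\psi(z)\le g(z)$. By Lemma \ref{lem:3} and induction, the right side is lower semicontinuous on the closed time slab. At $t=t_{k+1}<\infty$ it equals $\psi(t_{k+1},x)$. Thus $v^{\pi,F}$ is lower semicontinuous on $E$.

Let $\mathscr S(\pi,F)$ be the set of strategies with grid $\pi$ and actions in $F$. We claim that
\begin{equation}\label{eq:grid}
v^{\pi,F}(z)=\max_{\alpha\in\mathscr S(\pi,F)}J(z,\alpha).
\end{equation}
Given $\alpha\in\mathscr S(\pi,F)$, restart at $t$ and at all later grid points, using Borel minimizers in \eqref{eq:rec} for the current action. By \eqref{eq:Z}, if $\psi(z)<\infty$ then
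\begin{equation}\label{eq:super}
Z^\psi_{t,s},\quad s\in\{t\}\cup(\pi\cap(t,\infty]),\quad\text{is a supermartingale.}
\end{equation}
Hence $J(z,\alpha)\le\psi(z)$.

Conversely, on each interval $[t_k,t_{k+1})$ with $t_{k+1}>t$, let $\alpha$ use the first maximizing action in \eqref{eq:rec} at the point $(t_k\vee t,X_{t_k})$. This is a step strategy. Take any $\Pb\in\PP(z,\alpha)$ and put $r=t_k\vee t$, so that $X_r=X_{t_k}$. Almost surely on $\{\rho\ge r\}$, the conditional law of $(X_{\cdot\vee r},\rho)$ given $\mathscr F_r$ satisfies the conditions defining $\PP^{\alpha_r}(r,X_r)$, with (P1) holding up to $t_{k+1}$. A restart at $t_{k+1}$ turns it into an element of that set without changing $Z^\psi_{r,t_{k+1}}$. Therefore
$$\Ex^{\Pb}[Z^\psi_{t,t_{k+1}}\mid\mathscr F_r]\ge Z^\psi_{t,r}.$$
Iteration gives $J(z,\alpha)\ge\psi(z)$, and \eqref{eq:grid} follows.

By \eqref{eq:grid}, $v^{\pi,F}$ increases with $\pi$ and $F$, and $v=\sup_{\pi,F}v^{\pi,F}$. So $v$ is lower semicontinuous and $v\le g$ outside $Q$. The open sets $\{(z,c):v^{\pi,F}(z)>c\}$ have a countable subfamily with the same union. Consequently there are increasing sequences $\pi_n$, $F_n$ with
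\begin{equation}\label{eq:vn}
v_n:=v^{\pi_n,F_n}\uparrow v\quad\text{on }E.
\end{equation}
Enlarging $\pi_n$ and $F_n$ preserves this convergence.

\medskip
\emph{Step 2. One solution for all stopping times.} We show that for each $u\in U$ there is a Borel family $\mathsf R^u_z\in\PP^u(z)$ such that
\begin{equation}\label{eq:key}
\Ex^{\mathsf R^u_z}Z^v_{t,\theta}\le v(z)\quad\text{for every stopping time }\theta\in[t,\infty].
\end{equation}
In \eqref{eq:vn} we may assume that $u\in F_1$ and that $\bigcup_n\pi_n$ is dense. Fix $z$ with $v(z)<\infty$. Let $\Pb_n\in\PP^u(z)$ be the law in \eqref{eq:super} for $\psi=v_n$ and $\alpha\equiv u$. By Lemma \ref{lem:2}, a subsequence converges to some $\Pb\in\PP^u(z)$.

Take a rule with times in $\pi_k$. It is an average of stopping times with values in $\pi_k$. So for $n\ge k$, optional sampling in \eqref{eq:super} gives
$$\Ex^{\Pb_n}\sum_jq_jZ^{v_k}_{t,s_j}\le\Ex^{\Pb_n}\sum_jq_jZ^{v_n}_{t,s_j}\le v_n(z)\le v(z).$$
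Let $n\to\infty$, using Lemma \ref{lem:3}(i). Then let $k\to\infty$ with the rule fixed, using monotone convergence. We obtain $\Ex^{\Pb}\sum_jq_jZ^v_{t,s_j}\le v(z)$. By Lemma \ref{lem:4},
$$\Phi(z,\Pb):=\sup_{\theta\ge t}\Ex^{\Pb}Z^v_{t,\theta}\le v(z).$$
If $v(z)=\infty$, any $\Pb\in\PP^u(z)$ has this property.

A rule for the initial time $t$ is also a rule for all nearby initial times. Thus Lemmas \ref{lem:3}(i) and \ref{lem:4} show that $\Phi$ is lower semicontinuous on $\mathscr G^u$. The Borel minimizer given by Lemma \ref{lem:3}(ii) satisfies \eqref{eq:key}.

\medskip
\emph{Step 3. The two inequalities.} Fix $\alpha\in\mathscr S$. Take $\Pb\in\PP(z,\alpha)$ and $\theta\in\mathcal T(\Pb)$. Restart at $\theta_0=\theta$ and at all later grid points with the laws $\mathsf R^u_z$. Given the earlier draws, $\theta_{i+1}$ is deterministic. So \eqref{eq:Z} and \eqref{eq:key} give $\Ex Z^v_{t,\theta_{i+1}}\le\Ex Z^v_{t,\theta_i}$. The resulting law belongs to $\PP(z,\alpha)$, whence
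\begin{equation}\label{eq:I}
J(z,\alpha)\le\Ex^{\Pb}Z^v_{t,\theta}.
\end{equation}

Next let $\Pb^*$ be the law obtained in this way from $\theta_0=t$. Now the times $\theta_i$ are nonrandom. Let $\theta\ge t$ be an $(\mathscr F_s)$-stopping time with finitely many values. The event $\{\theta>\theta_i,\ \rho\ge\theta_i\}$ is determined by $\omega^0,\dots,\omega^i$. On this event, with these draws fixed, $\theta\wedge\theta_{i+1}$ is a stopping time in $\omega^{i+1}$. By \eqref{eq:Z} and \eqref{eq:key},
$$\Ex^{\Pb^*}Z^v_{t,\theta\wedge\theta_{i+1}}\le\Ex^{\Pb^*}Z^v_{t,\theta\wedge\theta_i}.$$
Iterating and applying Lemma \ref{lem:4}, we get
\begin{equation}\label{eq:II}
\sup_{\theta\in\mathcal T(\Pb^*)}\Ex^{\Pb^*}Z^v_{t,\theta}\le v(z).
\end{equation}
From \eqref{eq:I} and \eqref{eq:II},
$$v(z)\le\sup_\alpha\inf_{\Pb}\inf_\theta\Ex^{\Pb}Z^v_{t,\theta}\le\sup_\alpha\inf_{\Pb}\sup_\theta\Ex^{\Pb}Z^v_{t,\theta}\le v(z).$$
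For $\theta\le\rho$, the variable $Z^v_{t,\theta}$ is the one appearing in Theorem \ref{th:1}. \qed

\section{Proof of Corollary \ref{cor:1}}
Extend the data by zero after $T$ and put $b^u(s,x)=b(s,x,u(s))$, and similarly for $\sigma$ and $f$. Condition (A) holds with $N_u=\emptyset$, both for $X$ and for the enlarged state $(X,W)$ in $Q\times\R^d$. In either system the law of $X$ for a given action is unique, and the minimum in \eqref{eq:rec} is attained with $\rho=\tau$. So the two recursions coincide, and both systems have the value $v$.

Call $\alpha\in\mathscr A^t$ a \emph{step control} if, on each interval of a finite grid, it follows one of finitely many actions, chosen from the information in $\mathbb F^t$ at the left endpoint. By strong existence and uniqueness, step strategies for $(X,W)$ generate exactly the step controls, up to null sets. An $\mathbb F^t$-stopping time $t\le\theta\le\tau$ belongs to $\mathcal T(\Pb)$ for each solution $\Pb$ of the enlarged system. Put
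$$\mathcal J(\alpha,\theta)=\Ex\left[\int_t^\theta f(s,X_s,\alpha_s)\,ds+v(\theta,X_\theta)\right].$$
Theorem \ref{th:1} gives $v(z)\le\sup_\alpha\inf_\theta\mathcal J(\alpha,\theta)$ and
\begin{equation}\label{eq:step}
\mathcal J(\alpha,\theta)\le v(z),
\end{equation}
both for step controls. Since $v(\tau,X_\tau)=0$, the corollary will follow once \eqref{eq:step} is extended to all of $\mathscr A^t$.

Let $\alpha\in\mathscr A^t$ take values in $\Lambda(n)$. The functions
$$f_j(s,x,\lambda)=\inf_y\{f(s,y,\lambda)+j|x-y|\}$$
are continuous in $x$ and increase to $f$. Regard $\Psi(s,\lambda)=(b,\sigma,f_1,f_2,\dots)(s,\cdot,\lambda)$ as a point of a countable product of spaces of continuous functions, with locally uniform convergence. This product is separable and metrizable. By the projection theorem, $\Psi(s,\alpha_s)$ is measurable for the completed progressive $\sigma$-algebra. Likewise $\Psi(s,u(s))$ is Lebesgue measurable for every action $u$.

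Choose $\Lambda(n)$-valued actions $u_i$ such that the functions $\Psi(\cdot,u_i(\cdot))$ are dense, for convergence in measure, among those given by all $\Lambda(n)$-valued actions. Every path of $\alpha$ is such an action. So for almost all $(s,\omega)$ the point $\Psi(s,\alpha_s)$ lies in the closure of $\{\Psi(s,u_i(s)):i\ge1\}$. The first index $i$ giving distance less than $1/k$ has a progressive version. It can be approximated in measure by adapted step processes with finitely many integer values. We thus obtain $\Lambda(n)$-valued step controls $\alpha^k$ with $\Psi(s,\alpha^k_s)\to\Psi(s,\alpha_s)$ almost everywhere.

By the Lipschitz condition, dominated convergence and Gronwall's lemma, the corresponding states satisfy $\Ex\sup_{s\le T}|X^k_s-X_s|^2\to0$. Pass to a subsequence converging uniformly a.s. Then $\liminf_k\tau^k\ge\tau$, so $\theta\wedge\tau^k\to\theta$. Also, almost everywhere,
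$$\liminf_kf(s,X^k_s,\alpha^k_s)\ge\sup_j\lim_kf_j(s,X^k_s,\alpha^k_s)=f(s,X_s,\alpha_s).$$
Fatou's lemma and the lower semicontinuity of $v$ now give
$$\mathcal J(\alpha,\theta)\le\liminf_k\mathcal J(\alpha^k,\theta\wedge\tau^k)\le v(z).$$
This completes the proof. \qed

\section{Proof of Theorem \ref{th:2}}
Extend $f^u$ and $\ff$ by zero outside $G$, and extend $g$ to a bounded continuous function on $\R^d$. All solutions, for all strategies, belong to $\mathscr I(\delta,\bb)$. The estimates below are uniform over this class. By \eqref{eq:Ld},
\begin{equation}\label{eq:bound}
\Ex\int_t^\tau(1+\ff(X_s))\,ds\le C,
\end{equation}
and the same holds conditionally after a stopping time. In particular $V$ is bounded, and $\Pb(\tau>t+T)+\Ex(\tau-t-T)^+\le C/T$.

\medskip
\emph{Step 1. The boundary.} Let $\bar\tau$ be the exit time from $\overline G$, and let $x_0\in\partial G$. For small $r$ take an exterior ball $B(y,r)$ touching $\overline G$ at $x_0$. Put $\chi(x)=1-(r/|x-y|)^\kappa$ with $\kappa=d/\delta^2$. Outside this ball, $\chi\ge0$, $|D\chi|\le\kappa/r$ and $\tr(a^uD^2\chi)\le0$. Start from $x\in\overline G\cap B(y,2r)$ and apply It\^o's formula up to $\bar\tau$ or the exit from $B(y,2r)$, whichever is first. Estimating the drift by \eqref{eq:Ld} with exponent $d$, we get
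$$(1-2^{-\kappa})\,\Pb\Bigl(\sup_{s\le\bar\tau}|X_s-x_0|>3r\Bigr)\le\chi(x)+C\|\bb\|_{L_d(B(x_0,3r))}.$$
Let $x\to x_0$ and then $r\to0$. It follows that $\sup_{s\le\bar\tau}|X_s-x_0|\to0$ in probability as $x\to x_0$, uniformly over the class. Moreover,
$$\Ex\int_0^\tau\ff(X_s)\,ds\le CR^{2-d/p}+C\,\Pb(\tau_R<\tau)\quad\text{for every }R>0.$$
Hence $V(x)\to g(x_0)=V(x_0)$.

For $x=x_0$ the process stays at $x_0$ until $\bar\tau$. By \eqref{eq:Ld} it spends no time at a single point, so it leaves $\overline G$ immediately. Conditioning at $\tau$, we find that $\bar\tau=\tau$ a.s. from every point of $\overline G$.

\medskip
\emph{Step 2. Dynamic programming and continuity.} Let $V_n$ be the value for the region $[0,n)\times G$, the running reward $(-n)\vee f^u\wedge n$ and the terminal reward $g(x)$. Theorem \ref{th:1} applies, by (B) and Remark \ref{rem:1}. By Step 1, condition (P2) forces $\rho=\tau\wedge n$. Compare the rewards for each strategy and solution, using time homogeneity, \eqref{eq:Ld} and \eqref{eq:bound}. This gives
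$$|V_n(t,x)-V(x)|\le C\|\ff I_{\{\ff>n\}}\|_{L_p}+C\min\{1,(n-t)^{-1}\},\qquad t\le n,\ x\in\overline G.$$
In particular $V$ is Borel.

Let $\theta$ be the minimum of $\tau$ and the hitting time of a closed set. The two identities of Theorem \ref{th:1} imply the identity for $V_n(0,x)$ with the single stopping time $\theta\wedge n$. Since $\Pb(\tau>n/2)\le C/n$, we can pass to the limit uniformly in $\alpha$ and $\Pb$:
\begin{equation}\label{eq:dpp}
V(x)=\sup_\alpha\inf_{\Pb}\Ex^{\Pb}\left[\int_0^\theta f^{\alpha_s}(X_s)\,ds+V(X_\theta)\right].
\end{equation}

Let $\overline{B(y,R)}\subset G$, and let $\mu$ be the mean of the supremum and the infimum of $V$ on this closed ball. One of the sets $\{V\ge\mu\}$, $\{V\le\mu\}$ contains a compact set $\Gamma\subset B(y,R)$ with $|\Gamma|\ge|B(y,R)|/3$. Use \eqref{eq:dpp} with the hitting time of $\Gamma\cup\partial B(y,R)$. In either case, (K3) gives
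$$\operatorname*{osc}_{B(y,R/2)}V\le(1-c/2)\operatorname*{osc}_{\overline{B(y,R)}}V+CR^{2-d/p}.$$
Letting $R\to0$ shows that $V$ is continuous at $y$. Together with Step 1 this gives $V\in C(\overline G)$.

\medskip
\emph{Step 3. The equation.} Let $\varphi\in W^2_{p,\mathrm{loc}}(G)$. Let $B$ be a ball centered at $x_0$ with $\overline B\subset G$, and let $\theta$ be the exit time from $B$. The H\"older and Sobolev inequalities give $\|\bb|D\varphi|\|_{L_p(B)}\le C\|\varphi\|_{W^2_p(B)}$. So the functions $h^u=L^u\varphi+f^u$ satisfy $|h^u|\le\mathfrak h$ for some $\mathfrak h\in L_p(B)$. Apply It\^o's formula to mollifications of $\varphi$ and pass to the limit by \eqref{eq:Ld}. For every solution starting at $x_0$ we obtain
\begin{equation}\label{eq:ito}
\Ex\left[\int_0^\theta f^{\alpha_s}(X_s)\,ds+\varphi(X_\theta)\right]=\varphi(x_0)+\Ex\int_0^\theta h^{\alpha_s}(X_s)\,ds.
\end{equation}
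By tightness (Lemma \ref{lem:1}), $\Ex\theta\ge c_B$ for a constant $c_B>0$.

If the subsolution property fails, there are $\varphi$, $B$ and $\varepsilon>0$ such that $V(x_0)=\varphi(x_0)$, $V\le\varphi$ on $\overline B$ and $H[\varphi]\le-\varepsilon$ a.e. in $B$. Then \eqref{eq:dpp} and \eqref{eq:ito} give $V(x_0)\le V(x_0)-\varepsilon c_B$, which is impossible.

If the supersolution property fails, we have instead $V(x_0)=\varphi(x_0)$, $V\ge\varphi$ on $\overline B$ and $H[\varphi]\ge2\varepsilon$ a.e. in $B$. Using a countable dense subset of $U$, choose a countably valued Borel function $u(x)$ with $h^{u(x)}(x)\ge\varepsilon$ a.e. in $B$. Given $\eta>0$, there is a finitely valued function $\bar u$, constant on the cubes of a fine lattice, which differs from $u$ on a subset of $B$ of measure less than $\eta$. Hence there are $\gamma>0$ and a Borel set $\Gamma$ with $|\Gamma|<2\eta$ such that
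$$h^{\bar u(y)}(x)\ge\varepsilon\quad\text{whenever }x\in B\setminus\Gamma,\ |y-x|<\gamma.$$
Take a grid that subdivides $[0,T]$ and put $\alpha_s=\bar u(X_{t_k})$ on $[t_k,t_{k+1})$. Let $\mathcal B$ be the random set of times $s<\theta$ at which $h^{\alpha_s}(X_s)<\varepsilon$. Then
$$\Ex|\mathcal B|\le C\eta^{1/d}+\frac CT+T\,\Pb\bigl(|X_s-X_{t_k}|\ge\gamma\text{ for some }k\text{ and }t_k\le s<t_{k+1}\le T\bigr).$$
By Lemma \ref{lem:1}, this is uniformly small if we choose $\eta$, then $T$, and then the grid. For every $M$,
$$\Ex\int_0^\theta h^{\alpha_s}(X_s)\,ds\ge\varepsilon c_B-(\varepsilon+M)\Ex|\mathcal B|-C\|\mathfrak hI_{\{\mathfrak h>M\}}\|_{L_p(B)}.$$
Choosing $M$ first, we obtain a step strategy for which the right side is at least $\varepsilon c_B/2$ under every solution. Now \eqref{eq:dpp} and \eqref{eq:ito} give $V(x_0)\ge V(x_0)+\varepsilon c_B/2$, a contradiction. So $V$ is a solution.

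\medskip
\emph{Step 4. Minimality.} Let $w$ be a supersolution of \eqref{eq:HJB}. Since $L^u\varphi+f^u\le H[\varphi]$, it is a supersolution of the linear equation for every $u$. Fix $x\in G$, a strategy $\alpha$ with $N$ finite positive grid points, a number $\varepsilon>0$ and an integer $k>N$.

For $y\in G$ let $G_y$ be the component of $G\cap B(y,\varepsilon)$ containing $y$, and let $\zeta$ be the exit time from $G_y$. This domain satisfies the uniform exterior ball condition. By (K4), for each action $u$ used by $\alpha$ there is a law in $\PP^u(0,y)$ under which
\begin{equation}\label{eq:ball}
\Ex\left[\int_0^\zeta f^u(X_s)\,ds+w(X_\zeta)\right]\le w(y)+\varepsilon/k.
\end{equation}
The pairs $(y,\Pb)$ with these properties form a Borel set. By the Jankov--von Neumann theorem (\cite{BerShr78}, Proposition 7.49), the law can be chosen universally measurable in $y$.

We construct an element of $\PP((0,x),\alpha)$ by Lemma \ref{lem:5}, with $\theta_0=0$. If $i<k$ and $\theta_i<\tau$, restart with the time shift of the law in \eqref{eq:ball} for $u=u_i$ and $y=X_{\theta_i}$. Let $\theta_{i+1}$ be the earlier of the exit from $G_y$ and the next grid point. If $i<k$ and $\theta_i=\tau$, use any Borel law and put $\theta_{i+1}=\theta_i$. From $\theta_k$ on, restart with any Borel laws.

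Put $Y_s=\int_0^sf^{\alpha_r}(X_r)\,dr+w(X_s)$ for $s\le\tau$. Suppose that one of the first $k$ pieces is interrupted by a grid point. By \eqref{eq:Ld}, the omitted part of its increment in \eqref{eq:ball} has conditional expectation at most
$$\eta(\varepsilon)=\sup_{y,y'\in\overline G,\ |y-y'|\le2\varepsilon}|w(y)-w(y')|+C\varepsilon^{2-d/p}\|\ff\|_{L_p}$$
in absolute value. At most $N$ pieces are interrupted. Summing over the pieces, we get
$$\Ex Y_{\theta_k}\le w(x)+\varepsilon+N\eta(\varepsilon).$$
Since $g\le w$ on $\partial G$, the conditional form of \eqref{eq:bound} yields
$$\Ex\left[\int_0^\tau f^{\alpha_s}(X_s)\,ds+g(X_\tau)\right]\le\Ex Y_\tau\le w(x)+\varepsilon+N\eta(\varepsilon)+C\,\Pb(\theta_k<\tau).$$
On $\{\theta_k<\tau\}$ the path makes at least $k-N$ displacements of size $\varepsilon$ on disjoint time intervals before $\tau$. By tightness and \eqref{eq:bound}, the probability of this tends to zero as $k\to\infty$, uniformly over the class. Let $k\to\infty$ and then $\varepsilon\to0$. The reward guaranteed by $\alpha$ is at most $w(x)$, and so $V(x)\le w(x)$. On $\partial G$ we have $V=g\le w$. \qed

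\end{document}
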